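# Exploratory Control with Latent Factors: When Is the Filtered Mean a Sufficient State?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the continuous-time model of Donnelly and Jaimungal, the value function and the optimal $q$-Gaussian policy depend on past observations only through the current state and the filtered mean of a latent drift. We determine exactly how far this reduction extends. The latent factor is assumed to be scalar, mean-square continuous, non-degenerate and independent of the observation noise. It need not be Markov, stationary or a semimartingale. We prove that the value reduces in this way for all horizons and rewards if and only if the factor, after a quadratic change of measure and a reversal of time, is an affine process. For every other factor, no scalar statistic can determine the agent's forecasts in a locally Lipschitz way at all times. We then list all factors for which the reduction holds: a Gaussian phase is followed by at most countably many binomial phases. The list contains examples outside the Kalman–Bucy, Beneš and finite-state families, and it excludes the Cox–Ingersoll–Ross factor.

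## 1. Introduction

An agent who controls a system with a hidden drift must in general carry a whole conditional distribution as her state. Her problem becomes tractable when that distribution can be replaced by one number, and the natural candidate is the filtered mean of the drift.

Donnelly and Jaimungal (2024) add such a latent factor to the exploratory control framework of Wang et al. (2020), and reward randomization with Tsallis entropy. In continuous time they assume that the filtered mean solves a stochastic differential equation with Markov coefficients, and they remark that this covers many cases. The assumption lets them write the value and the optimal policy as functions of time, the controlled state and the filtered mean. We ask for which factors this conclusion is true.

The classical scalar filters are those of Kalman and Bucy (1961), of Wonham (1965) for two states, and of Beneš (1981). A constant drift with an arbitrary prior gives another, see Ekström and Vaicenavicius (2016). Brockett and Clark (1980) introduced Lie-algebraic methods and found chains with many states whose filters have low dimension. The best-known converses start from a diffusion signal with smooth coefficients. They include the classifications of estimation algebras by Ocone (1981) and Yau (2003), and the non-existence theorems of Chaleyat-Maurel and Michel (1984). Closest to our mechanism, Gonon and Teichmann (2020) observe that the quadratic term in the likelihood obstructs exact filtering of affine signals, and they linearize it to obtain an approximation.

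Here we treat only scalar filters, but we impose no dynamics on the factor. We require mean-square continuity, positive variance and independence from the noise. Our first result is that the filtered mean is sufficient exactly when the factor is affine *backward in time*, under the measure that *absorbs* the quadratic term. The Markov property of the factor is a conclusion. We start from the familiar principle that the response of a filter to its observations has rank at most its dimension (see Emerson (2026) for a recent use).

Our second result lists these factors. Affine processes were classified by Duffie et al. (2003) and Filipović (2005) on canonical state spaces, and studied by Krühner and Larsson (2018) on compact ones, where lattices also appear. In our setting the state space is unknown and may move, and there is no differentiability in time. We argue instead with the zeros of entire functions.

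Section 2 sets up the model and characterizes sufficiency. Section 3 gives the classification, Section 4 constructs examples, and Section 5 concludes. The two theorems are proved in the appendix.

## 2. Continuous-Time Model

### 2.1. Latent Factor and Observations

Let $A=\{A_t\}_{t\in[0,T]}$ be a real, jointly measurable process that is independent of a Brownian motion $W$. Throughout the paper we assume that

$$t\mapsto A_t \text{ is continuous from }[0,T]\text{ to } L^2(\mathbb P),\qquad \operatorname{Var}(A_t)>0\quad\text{for }0<t<T. \tag{1}$$

The agent observes

$$Y_t=\int_0^tA_r\,dr+W_t .$$

A general noise level $\sigma$ reduces to this case on dividing $A$ and $Y$ by $\sigma$. Let $\{\mathcal F_t\}$ be the filtration of $Y$, and put $\widehat A_t=\mathbb E[A_t\,|\,\mathcal F_t]$. The past and future of the factor are $\mathcal A_t=\sigma(A_r:r\le t)$ and $\mathcal A^t=\sigma(A_r:r\ge t)$. All $\sigma$-algebras are completed.

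We use the measures

$$\frac{d\mathbb Q_t}{d\mathbb P}=\frac{\Lambda_t}{\mathbb E[\Lambda_t]},\qquad \Lambda_t=\exp\Big(-\frac12\int_0^tA_r^2\,dr\Big),\qquad \mathbb Q=\mathbb Q_T .$$

Since $d\mathbb Q/d\mathbb Q_t$ is $\mathcal A^t$-measurable, conditional expectations given $\mathcal A^t$ agree under $\mathbb Q$ and $\mathbb Q_t$.

### 2.2. Control Model with Exploration

Fix $\lambda>0$ and $q>1/3$. The Tsallis entropy of a density $\pi$ is $S_q[\pi]=(1-\int\pi^q)/(q-1)$, read as Shannon entropy when $q=1$. A control problem is specified by continuous deterministic coefficients $C,D,\gamma$ and $K>0$, and a continuous reward $g$ of at most quadratic growth.

A control on $[t,s]$ is an $\mathcal F$-progressive family of densities $\pi_r$ with $\mathbb E\int_t^s\int\nu^2\pi_r(\nu)\,d\nu\,dr<\infty$. Write $\mu_r$ for the mean of $\pi_r$. Started from $x$, the state is $X_r=x+Y_r-Y_t+\int_t^r\gamma_u\mu_u\,du$, and the value is

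$$H^{(\lambda)}_{t,s}(x)=\operatorname*{ess\,sup}_{\pi}\,\mathbb E\Big[g(X_s)+\int_t^s\Big(D_rX_r\mu_r-C_rX_r^2-K_r\!\int\!\nu^2\pi_r(\nu)\,d\nu+\lambda S_q[\pi_r]\Big)dr\,\Big|\,\mathcal F_t\Big].$$

Let $H^{(0)}_{t,s}$ be the value for ordinary controls, without entropy.

The reward of $\pi$ equals the reward of the ordinary control $\mu$ plus the integral of $\lambda S_q[\pi_r]-K_r\operatorname{Var}(\pi_r)$. This extra term is invariant under translations. By the computation of Donnelly and Jaimungal (2024, Proposition 3), it has a finite maximum attained by a $q$-Gaussian. Hence, for every factor, $H^{(\lambda)}$ and $H^{(0)}$ differ by a deterministic constant, and an optimal location is an optimal ordinary control. What remains in question is the information needed to compute them.

### 2.3. Sufficiency of the Filtered Mean

A *forecast at time $t$* is a variable $\mathbb E[\psi(Y_s-Y_t)\,|\,\mathcal F_t]$, where $t<s\le T$ and $\psi(y)$ is $\cos\xi y$ or $\sin\xi y$ for some real $\xi$.

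**Theorem 1 (Sufficiency of the filtered mean).** *Under (1), the following are equivalent.*

*(a) For all $0<t<s\le T$, all $x$ and all $(C,D,K,\gamma,g)$, the value $H^{(\lambda)}_{t,s}(x)$ is almost surely a Borel function of $\widehat A_t$.*

*(b) For every $t\in(0,T)$, the joint law of any two forecasts at time $t$ is concentrated on a Lebesgue-null subset of $\mathbb R^2$.*

*(c) For every $t\in(0,T)$, the variable $A_t$ has all exponential moments under $\mathbb Q_t$, and there is an $\mathcal F_t$-measurable $\theta_t$ such that, for bounded $\mathcal A^t$-measurable $\phi$,*

$$\mathbb E[\phi\,|\,\mathcal F_t]=\frac{\mathbb E^{\mathbb Q_t}[\phi\,e^{\theta A_t}]}{\mathbb E^{\mathbb Q_t}[e^{\theta A_t}]}\bigg|_{\theta=\theta_t}. \tag{2}$$

*(d) For all $0<s<t<T$ and $z\in\mathbb R$, there are real numbers $a_{s,t}(z)$ and $b_{s,t}(z)$ such that*

$$\mathbb E^{\mathbb Q}\big[e^{zA_s}\,\big|\,\mathcal A^t\big]=\exp\big(a_{s,t}(z)+b_{s,t}(z)\,A_t\big). \tag{3}$$

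**Proof.** See Appendix A. ∎

We call a factor satisfying (d) *backward affine*. Condition (a) is the form of the value function used by Donnelly and Jaimungal (2024, Section 4).

Condition (b) gives a lower bound on the dimension of the state. Suppose that at each time the forecasts are locally Lipschitz functions of some real statistic. Then each pair of forecasts lies on a curve of area zero, so (b) holds and $\widehat A_t$ is already sufficient.

When the conditions fail, the feedback form of the policy fails along with that of the value.

**Proposition 2 (Failure of the feedback form).** *Suppose that $A$ satisfies (1) and is not backward affine. Take $C=D=0$ and $K=\gamma=1$. There are $0<t<s\le T$ and a bounded smooth $g$ such that, in the problem started from $X_t=0$, the optimal location $\mu_t$ is not a Borel function of $\widehat A_t$.*

**Proof.** Steps 1–4 of Appendix A show that (d) holds if every forecast is a function of the filtered mean. So some forecast $\mathbb E[\psi(Y_s-Y_t)\,|\,\mathcal F_t]$ is not. Let $g$ be a bounded primitive of $\varepsilon\psi$.

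For small $\varepsilon>0$ the expected reward is strictly concave and coercive in $\mu$. Its maximizer satisfies the first-order condition $\mu_r=\frac12\mathbb E[g'(X_s)\,|\,\mathcal F_r]$, and we take the right-continuous version of this martingale. Since $|\mu|\le\varepsilon/2$, the variable $2\mu_t/\varepsilon$ converges uniformly to the forecast as $\varepsilon\to0$. Functions of $\widehat A_t$ form a closed subspace of $L^2$, so $\mu_t$ lies outside it for small $\varepsilon$. ∎

Condition (a) ranges over rewards and horizons. A particular problem, such as one with quadratic $g$, may need less information.

## 3. Classification of Latent Factors

### 3.1. Gaussian and Binomial Phases

Let $I\subset(0,T)$ be an open interval. Both definitions below concern the law of $A_s$ given $\mathcal A^t$ under $\mathbb Q$, for all $s<t$ in $I$. All parameters are deterministic.

* The factor is of *Gaussian type* on $I$ if this law is $\mathcal N(\alpha_{s,t}+\beta_{s,t}A_t,\,v_{s,t})$, with $v_{s,t}\ge0$.
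* The factor is of *binomial type* on $I$ if there is $n\in\{1,2,\dots,\infty\}$ such that $A_t=c_t+\delta_tN_t$, where $\delta_t\ne0$ and $N_t$ is an integer between $0$ and $n$, and the conditional law of $N_s$ is
$$\operatorname{Bin}(N_t,p_{s,t})*\operatorname{Bin}(n-N_t,p'_{s,t}).$$
When $n=\infty$ the second factor is omitted.

Ornstein–Uhlenbeck factors with Gaussian initial law and constant random drifts are of Gaussian type. Two-state Markov chains are of binomial type with $n=1$.

**Theorem 3 (Classification).** *Under (1), the factor is backward affine if and only if there is a relatively closed set $E\subset(0,T)$, with at most two accumulation points in $[0,T]$, such that the factor is of Gaussian or binomial type on each component of $(0,T)\setminus E$.*

*In that case one can choose $E$ and $\tau\in[0,T]$ so that the factor is of Gaussian type on all of $(0,\tau)$ and of binomial type on each component of $(\tau,T)\setminus E$.*

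**Proof.** See Appendix B. ∎

### 3.2. Excluded Factors

Call a set a *lattice set* if it is contained in $\{c+\delta k:k=0,1,2,\dots\}$ for some $c$ and some $\delta\neq0$. Write $\Sigma_t$ for the support of $A_t$.

**Proposition 4 (Restrictions on the factor).** *Let $A$ satisfy (1) and be backward affine.*

*(i) Suppose that no $\Sigma_t$, $0<t<T$, is a lattice set. Then $A$ has a continuous modification on $(0,T)$. If moreover no $\Sigma_t$ equals $\mathbb R$, then $A_s$ is an increasing affine function of $A_t$ for all $s,t\in(0,T)$.*

*(ii) Suppose that $\Sigma_t$ is one fixed finite set whose points are not equally spaced. Then $A_s=A_t$ almost surely for all $s,t$.*

**Proof.** We use Appendix B. In (i) we have $\tau=T$. By Step 3, on compact intervals $A$ is a continuous deterministic multiple of a stochastically continuous process with independent Gaussian increments in reversed time. Such a process has a continuous modification. If $v_{s,t}>0$ then $\Sigma_s=\mathbb R$. Since $\beta_{s,t}>0$, the second claim follows.

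In (ii), if the set is not a lattice set, apply (i). An increasing affine map of a finite set onto itself is the identity. Otherwise Step 5 applies with constant $n$. The laws $\operatorname{Bin}(n,p)$ and $\operatorname{Bin}(n,p')$ must miss a point of $\{0,\dots,n\}$, so $p,p'\in\{0,1\}$. Step 1 gives $p>p'$, and so $N_s=N_t$. ∎

Theorem 1(a) therefore fails for non-degenerate Cox–Ingersoll–Ross, Jacobi and geometric Brownian factors. It also fails for every càdlàg factor satisfying (1) that has marginal densities and jumps with positive probability.

## 4. Examples

To construct a factor, we specify $\mathbb Q$ backward in time and set $d\mathbb P/d\mathbb Q\propto\exp(\frac12\int_0^TA_r^2\,dr)$.

### 4.1. Unboundedly Many Change Points

Under $\mathbb Q$, let $M$ satisfy $\mathbb Q(M=k)\propto e^{-k^3}$ for $k\ge0$. Place $M$ independent uniform points $u_i$ in $[0,T]$, and let $A_t$ count those in $[0,t]$. The density $d\mathbb P/d\mathbb Q$ is at most a constant times $e^{TM^2/2}$. Hence $\mathbb P$ is well defined, and (1) holds by dominated convergence.

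Given $\mathcal A^t$, the points before $t$ are independent and uniform on $[0,t]$ under $\mathbb Q$. The factor is thus of binomial type with $n=\infty$ and $p_{s,t}=s/t$. Since $\int_0^tA\,dY=\sum_{u_i\le t}(Y_t-Y_{u_i})$, formula (5) below gives

$$\mathbb P(A_t=k\,|\,\mathcal F_t)\;\propto\;\mathbb Q_t(A_t=k)\,\Big(\frac1t\int_0^te^{Y_t-Y_u}\,du\Big)^k .$$

This factor is a counting process with infinitely many states, and yet it has an exact scalar filter. The statistic has the form that Shiryaev (1963) used for a single change point.

### 4.2. A Diffusion That Becomes a Jump Process

Take $T=1$ and $t_j=\frac12+2^{-j-1}$. Under $\mathbb Q$, start at time $1$ with one switch that is on or off with equal probability, and run time backward. Switches flip independently at rate one. At each of $t_1,t_2,\dots$, every switch splits into two copies. Let $A_t$ be the fraction of switches that are on.

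The process $e^{2(1-t)}(A_t-\frac12)$ is a bounded martingale in reversed time. It therefore defines a non-constant limit $A_{1/2}$. For $t<\frac12$ put $A_t=A_{1/2}+\widetilde W_{1/2-t}$, where $\widetilde W$ is an independent Brownian motion.

The Cameron–Martin formula gives $\mathbb E\exp(c\int_0^{1/2}\widetilde W_r^2\,dr)<\infty$ for $c<\pi^2/2$. So $d\mathbb P/d\mathbb Q$ lies in $L^2(\mathbb Q)$, and (1) follows from the Cauchy–Schwarz inequality. By Theorems 3 and 1, the filtered mean is sufficient.

Here $A_t$ takes $2^j+1$ values on $(t_{j+1},t_j)$. Within a single phase, a finite number of values cannot grow without bound as time decreases. The set $E$ in Theorem 3 therefore cannot always be taken finite.

## 5. Conclusions

The $q$-Gaussian shape of the optimal policy needs no structure on the latent factor. The reduction of the agent's information to the filtered mean does. Under (1), it holds for all horizons and rewards exactly for the factors in Theorem 3, whatever the values of $q$ and $\lambda$. We have not treated vector-valued factors, factors correlated with the noise, or sufficient statistics of dimension two or more.

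## Appendix

### A. Proof of Theorem 1

For $f\in L^2[0,t]$ write $A(f)=\int_0^tf_rA_r\,dr$. Completing the square gives

$$e^{A(f)}\Lambda_t\le e^{\|f\|^2/2}. \tag{4}$$

The law of $Y$ is equivalent to Wiener measure. For an integrable functional $\phi$ of $A$, the formula of Kallianpur and Striebel (1968) reads

$$\mathbb E[\phi\,|\,\mathcal F_t]=\frac{\mathbb E_A[\phi\,e^{\int_0^tA\,dY}\Lambda_t]}{\mathbb E_A[e^{\int_0^tA\,dY}\Lambda_t]}, \tag{5}$$

where $\mathbb E_A$ integrates over the $\mathbb P$-law of $A$ with $Y$ held fixed.

For fixed $t$, the symbols $\mathbb E_\zeta$, $\operatorname{Cov}_\zeta$ and $\operatorname{Var}_\zeta$ refer to the probability measure proportional to $e^\zeta\,d\mathbb Q_t$.

Call a variable *$t$-exponential* if it equals $e^{a+bA_t}$ for constants $a,b$. We repeatedly use the following closure property. If $t_j\to t\in(0,T)$ and $t_j$-exponential variables converge in probability to a strictly positive limit, then the limit is $t$-exponential. Indeed, the coefficients $(a_j,b_j)$ are bounded, since otherwise dividing $a_j+b_jA_{t_j}$ by their norm would show that $A_t$ is constant.

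Let $V_t$ be the closed span in $L^2(\mathbb P)$ of the *generators* $\cos(\xi\int_t^sA_r\,dr)$ and $\sin(\xi\int_t^sA_r\,dr)$, for $s>t$ and $\xi\in\mathbb R$. Up to nonzero constants, the forecasts are the conditional expectations of the generators given $\mathcal F_t$.

Trigonometric functions are total in $L^2$ of any law on $\mathbb R$, so $V_t$ contains $\int_t^sA_r\,dr$. By (1) it then contains $A_s$ for $t\le s<T$. It also contains $\cos\xi A_t$ and $\sin\xi A_t$, and hence every bounded Borel function of $A_t$.

**Lemma 5 (Rank of the response).** *Let $\phi_1,\phi_2$ be square-integrable functionals of $A$. Suppose that the pair $(\mathbb E[\phi_i\,|\,\mathcal F_t])_{i=1,2}$ lies almost surely in a Lebesgue-null Borel set. Then for all $f,h_1,h_2\in L^2[0,t]$,*

$$\det\big[\operatorname{Cov}_{A(f)}(\phi_i,A(h_j))\big]_{i,j=1,2}=0 .$$

**Proof.** Let $\Pi_m$ be the projection onto the space $\mathcal D_m$ of dyadic step functions of level $m$ on $[0,t]$. Let $Y$ have Wiener law, independently of $A$, and let $f_m\in\mathcal D_m$ consist of its difference quotients. Then $\int_0^tA\,dY=A(f_m)+R_m$. The remainder $R_m$ depends on $A$ and on the Brownian bridges between grid points, which are independent of $f_m$. Given $A$, it is centred Gaussian with variance $\|A-\Pi_mA\|^2$.

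For integrable $\phi$ and $f\in\mathcal D_m$ put

$$Z_m(\phi;f)=\mathbb E_A[\phi\,e^{A(f)+R_m}\Lambda_t].$$

The mean of $Z_m(|\phi|;f)$ over the bridges is

$$\mathbb E\big[|\phi|\,e^{A(f)-\|\Pi_mA\|^2/2}\big]\le e^{\|f\|^2/2}\,\mathbb E|\phi|.$$

For almost every realization of the bridges, $Z_m(|\phi|;\cdot)$ is therefore finite on a countable dense set, and so everywhere by convexity. Being a Laplace transform, $Z_m(\phi;\cdot)$ is then smooth.

By (5) and Fubini's theorem, the map $f\mapsto(Z_m(\phi_i;f)/Z_m(1;f))_{i=1,2}$ sends almost every $f\in\mathcal D_m$ into a null set. Its derivative has rank at most one everywhere, because a submersion pulls null sets back to null sets. This is the asserted identity for $f,h_1,h_2\in\mathcal D_m$, with the extra weight $e^{R_m}$.

Fix dyadic step functions $f,h_1,h_2$ and let $m\to\infty$. Given $A$, we have $e^{R_m}\to1$ in $L^1$. The bounds above allow dominated convergence, so $Z_m(\phi;f)\to\mathbb E[\phi\,e^{A(f)}\Lambda_t]$ in $L^1$ for each integrable $\phi$. Applying this to $1$, $\phi_i$, $A(h_j)$ and $\phi_iA(h_j)$ removes the weight. General $f,h_1,h_2$ follow by density and (4). ∎

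**Lemma 6 (Gaussian tails).** *Suppose that $\mathbb E^{\mathbb Q_t}[\int_{t-h}^tA_r\,dr\,|\,A_t]$ is affine in $A_t$ whenever $0<h<t<T$. Then for each compact $I\subset(0,T)$ there is $c>0$ with $\sup_{t\in I}\mathbb E[\Lambda_te^{cA_t^2}]<\infty$.*

**Proof.** Put $\eta=h^{-1}\int_{t-h}^tA_r\,dr$ and write $\mathbb E^{\mathbb Q_t}[\eta\,|\,A_t]=\alpha+\beta A_t$. The $\mathbb Q_t$-variance of $A_t$ is continuous and positive on $I$. Also $\eta\to A_t$ in $L^2(\mathbb Q_t)$ as $h\to0$, uniformly on $I$. We can therefore fix $h$ such that $\beta\ge\frac12$ and $\alpha$ is bounded on $I$. Since $h\eta^2\le\int_0^tA_r^2\,dr$, Jensen's inequality gives

$$\mathbb E\big[\Lambda_te^{h(\alpha+\beta A_t)^2/2}\big]\le\mathbb E\big[\Lambda_te^{h\eta^2/2}\big]\le1 .\qquad∎$$

Steps 1–4 show that each of (a) and (b) implies (d).

**Step 1: a covariance identity.** We claim that for $\phi\in V_t$, $\zeta=A(f)$ and $\eta=A(h)$,

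$$\operatorname{Cov}_\zeta(\phi,\eta)\,\operatorname{Var}_\zeta(A_t)=\operatorname{Cov}_\zeta(\phi,A_t)\,\operatorname{Cov}_\zeta(A_t,\eta). \tag{6}$$

Assume (a). Take $C=D=0$, $K=\gamma=1$ and $g=\varepsilon\psi$. Since $\psi$ is $|\xi|$-Lipschitz,

$$0\le H^{(0)}_{t,s}(0)-\varepsilon\,\mathbb E[\psi(Y_s-Y_t)\,|\,\mathcal F_t]\le(s-t)\,\varepsilon^2\xi^2/4 .$$

Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ shows that every forecast is a Borel function of $\widehat A_t$. This is the only consequence of (a) that we use. The graph of a Borel function is null, so Lemma 5 applies with $\phi_1$ a generator and $\phi_2=A_t$.

If instead (b) holds, Lemma 5 applies to any two generators. In both cases, bilinearity and continuity give the determinant identity for $\phi_1\in V_t$ and $\phi_2=A_t$. Letting $A(h_2)\to A_t$ in $L^2$ yields (6).

**Step 2: the past given the present.** Take for $\phi$ in (6) an arbitrary bounded function of $A_t$. It follows that $\mathbb E_\zeta[\eta\,|\,A_t]$ is affine in $A_t$. In particular, Lemma 6 applies.

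Let $L_t$ be the linear span of the constants, the variables $A(f)$ with $f$ bounded on $[0,t]$, and the variables $A_r$ with $0<r\le t$. Approximate $A_r$ by its averages over $[r-h,r]$. By Lemma 6 and Jensen's inequality, each exponential moment of these averages under $\mathbb Q_t$ stays bounded as $h\to0$. Uniform integrability therefore extends (6) to all $\zeta,\eta\in L_t$.

The derivative of $u\mapsto\log\mathbb E^{\mathbb Q_t}[e^{u\zeta}\,|\,A_t]$ is $\mathbb E_{u\zeta}[\zeta\,|\,A_t]$. This is affine in $A_t$, with coefficients continuous in $u$. Integrating over $[0,1]$ gives

$$\mathbb E^{\mathbb Q_t}[e^\zeta\,|\,A_t]=e^{a_t(\zeta)+b_t(\zeta)A_t},\qquad\zeta\in L_t, \tag{7}$$

and $u\mapsto b_t(u\zeta)$ is continuously differentiable.

**Step 3: predictions given the past.** We show that

$$\mathbb E[\phi\,|\,\mathcal A_t]\ \text{ is a function of }A_t\text{ for every }\phi\in V_t. \tag{8}$$

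For $\zeta\in L_t$ put $\zeta_u=u\zeta+(b_t(\zeta)-b_t(u\zeta))A_t$. By (7), the law of $A_t$ under $\mathbb E_{\zeta_u}$ does not depend on $u$. Hence $\operatorname{Cov}_{\zeta_u}(A_t,\partial_u\zeta_u)=0$. By (6), $\partial_u\mathbb E_{\zeta_u}[\phi]=0$ as well.

With $\bar\phi=\mathbb E^{\mathbb Q_t}[\phi\,|\,A_t]$, we obtain

$$\mathbb E_\zeta[\phi]=\mathbb E_{\zeta_0}[\phi]=\mathbb E_{\zeta_0}[\bar\phi]=\mathbb E_\zeta[\bar\phi].$$

Uniqueness of Laplace transforms gives $\mathbb E^{\mathbb Q_t}[\phi\,|\,\mathcal A_t]=\bar\phi$. Since $\Lambda_t$ is $\mathcal A_t$-measurable, the same holds under $\mathbb P$.

**Step 4: the past given the whole future.** Fix $0<r_0<t<T'<T$, a real $z$, and a bounded function $f$ on $[t,T]$. Put

$$\zeta^1=zA_{r_0},\qquad\zeta^2=a_t(\zeta^1)+b_t(\zeta^1)A_t,\qquad\eta_s=\int_t^sf_rA_r\,dr .$$

For $s\in[t,T']$ define

$$\Delta_s(\chi)=\mathbb E\big[(e^{\zeta^1}-e^{\zeta^2})\,e^{\eta_s}\Lambda_s\,\chi\big],\qquad d(s)=|\Delta_s(1)|+|\Delta_s(A_s)| .$$

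The function $d$ is continuous, and we show that it vanishes. Below, $\kappa$ denotes constants that are uniform on $[t,T']$.

By (7), $\mathbb E^{\mathbb Q_s}[e^{\zeta^i+\eta_s}\,|\,A_s]=e^{a^i_s+b^i_sA_s}$. Jensen's inequality gives

$$\mathbb E^{\mathbb Q_s}\big[e^{\pm(a^i_s+b^i_sA_s)}\big]\le\mathbb E^{\mathbb Q_s}\big[e^{\pm(\zeta^i+\eta_s)}\big]\le\kappa .$$

The $\mathbb Q_s$-variance of $A_s$ is bounded below and its mean is bounded, so $(a^i_s,b^i_s)$ stays in a compact set.

The Hessian of $(a,b)\mapsto\mathbb E[\Lambda_se^{a+bA_s}]$ is positive definite and jointly continuous in $(s,a,b)$. The difference of its gradients at the two points $(a^i_s,b^i_s)$ is $(\Delta_s(1),\Delta_s(A_s))$. Strong convexity on compact sets gives

$$|a^1_s-a^2_s|+|b^1_s-b^2_s|\le\kappa\,d(s). \tag{9}$$

Now differentiate $e^{\eta_r}\Lambda_r$ in $r$. For $\chi\in\{1,A_s\}$ this yields

$$\Delta_s(\chi)=\Delta_t(\chi)+\int_t^s\Delta_r\big((f_rA_r-\tfrac12A_r^2)\,\chi\big)\,dr .$$

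Inside $\Delta_r$ we may replace $\chi$ by $\mathbb E[\chi\,|\,\mathcal A_r]$. By (8) this is a function of $A_r$, and it is bounded in $L^2(\mathbb P)$. The first term then vanishes by the choice of $\zeta^2$.

In the integrand, condition on $A_r$. By (9), the Cauchy–Schwarz inequality and Lemma 6, its absolute value is at most $\kappa\,d(r)$. Gronwall's lemma gives $d\equiv0$.

Since $T'$ was arbitrary, dominated convergence gives

$$\mathbb E^{\mathbb Q}\Big[(e^{\zeta^1}-e^{\zeta^2})\exp\int_t^Tf_rA_r\,dr\Big]=0$$

for every bounded $f$. These integrals generate $\mathcal A^t$. Hence $\mathbb E^{\mathbb Q}[e^{\zeta^1}\,|\,\mathcal A^t]=e^{\zeta^2}$, which is (d).

**Step 5: (d) implies (c).** Differentiating (3) at $z=0$ shows that $\mathbb E^{\mathbb Q_t}[A_s\,|\,\mathcal A^t]$ is affine in $A_t$. So Lemma 6 applies.

By iterating (3), $\mathbb E^{\mathbb Q_t}[e^\zeta\,|\,\mathcal A^t]$ is $t$-exponential when $\zeta$ is a finite combination of the $A_r$, $0<r\le t$. Riemann sums and Lemma 6 extend this to $\zeta=A(f)$ for step functions $f$ vanishing near $0$. The bound (4) extends it to all step functions.

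In the setting of Lemma 5, $e^{A(f_m)}\Lambda_t\to e^{\int_0^tA\,dY}\Lambda_t$ in probability, and the expectations converge. By Scheffé's lemma the convergence holds in $L^1$. Along a subsequence it therefore holds in $L^1$ of the law of $A$, for almost every $Y$.

By (5), the density of the conditional law on $\mathcal A^t$ with respect to $\mathbb Q_t$ is thus a positive limit of $t$-exponential variables. This proves (2). The tilted mean of $A_t$ is continuous and strictly increasing in $\theta$, so $\theta_t$ is a Borel function of $\widehat A_t$.

**Step 6: (c) implies (a) and (b).** Under (c) the forecasts are smooth functions of $\theta_t$, which gives (b). Moreover, the conditional law of the whole path $(Y_r-Y_t)_{r\ge t}$ given $\mathcal F_t$ is a function of $\widehat A_t$.

Consider ordinary controls $\sum_i1_{E_i}\mu^i$, where $(E_i)$ is a finite $\mathcal F_t$-measurable partition and each $\mu^i$ is bounded and adapted to these increments. Such controls are dense in $L^2$, and the reward is continuous from $L^2$ to $L^1$. The essential supremum defining $H^{(0)}_{t,s}(x)$ may therefore be taken over controls adapted to the increments alone. Each of these has a conditional reward that is a function of $\widehat A_t$. An essential supremum is the supremum of a countable subfamily, so (a) follows. ∎

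### B. Proof of Theorem 3

We work under $\mathbb Q$. In Steps 1–6 the factor is backward affine, so Lemma 6 applies, as in Step 5 above.

**Step 1: the flow.** Put $a_{t,t}=0$ and $b_{t,t}(z)=z$. The tower property gives

$$b_{r,t}=b_{s,t}\circ b_{r,s},\qquad r\le s\le t .$$

Differentiating (3) shows that $a_{s,t}'(z)$ and $b_{s,t}'(z)$ are the intercept and slope of the regression of $A_s$ on $A_t$, under the measure proportional to $e^{zA_s}d\mathbb Q$. By (1) and Lemma 6, the functions $a,b,a',b'$ are jointly continuous in $(s,t,z)$. Since $b'_{t,t}=1$, the chain rule along a fine partition gives $b'_{s,t}>0$ on $\mathbb R$.

For $x\in\Sigma_t$ put $F_x(z)=\exp(a_{s,t}(z)+x\,b_{s,t}(z))$. This is the moment generating function of a law on $\Sigma_s$. That holds for almost every $x$ by (3), and for every $x\in\Sigma_t$ by passing to limits.

Two distinct values of $x$ have conditional laws with Gaussian tails, so $|a(z)|+|b(z)|=O(1+z^2)$ on $\mathbb R$. Since $|F_x(z)|\le F_x(\operatorname{Re}z)$, every $F_x$ is entire of order at most two.

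**Step 2: linear or lattice.** Two values of $x$ in the identity $F_x'/F_x=a'+xb'$ define $a'$ and $b'$ as meromorphic functions on $\mathbb C$ with simple poles. The identity then holds on $\mathbb C$ for every $x\in\Sigma_t$.

Suppose that $b'$ has a pole $z_0$. Taking residues shows that the order of $F_x$ at $z_0$ is a non-constant affine function of $x$. This order is a nonnegative integer, so $\Sigma_t$ is a lattice set.

If $b'$ has no pole, all the $F_x$ have the same zeros with the same multiplicities. By Hadamard's factorization theorem, $b$ is a polynomial of degree at most two. It is increasing and vanishes at $0$, so $b_{s,t}(z)=\beta_{s,t}z$ with $\beta_{s,t}>0$.

In the linear case the conditional laws are translates of one law, so a translate of $\beta_{s,t}\Sigma_t$ lies in $\Sigma_s$. In either case, if $\Sigma_s$ is a lattice set then so is $\Sigma_t$. There is therefore $\tau\in[0,T]$ such that $\Sigma_t$ is a lattice set for $\tau<t<T$ and is not one for $0<t<\tau$.

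**Step 3: the Gaussian phase.** For $s<t<\tau$ the function $b_{s,t}$ is linear, so $A_s-\beta_{s,t}A_t$ is independent of $\mathcal A^t$. As $r$ decreases from $t$ to $s$, the process $\beta_{s,r}A_r$ is stochastically continuous and has independent increments.

Hence $A_s-\beta_{s,t}A_t$ is infinitely divisible, and its entire moment generating function has no zeros (Sato, 1999, Theorems 9.1 and 25.17). That function has order at most two. By Hadamard's theorem the law is Gaussian, possibly degenerate.

**Step 4: generating functions.** The mean $a'(0)+b'(0)x$ lies in the convex hull of $\Sigma_s$, and $b'(0)>0$. So if $\Sigma_s$ is bounded on one side, then $\Sigma_t$ is bounded on the same side for $t>s$. After replacing $A$ by $-A$ if necessary, all $\Sigma_t$ with $t>\tau$ are bounded below.

Write $A_t=c_t+\delta_tN_t$, with $c_t=\min\Sigma_t$ and with $\delta_t>0$ chosen so that the values of $N_t$ are integers with greatest common divisor one. Let $n_t\le\infty$ be the supremum of these values.

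For $\tau<s<t$ and each value $k$ of $N_t$, the function $G_k(w)=\mathbb E^{\mathbb Q}[w^{N_s}\,|\,N_t=k]$ is entire. It has order zero, because $\log G_k(\rho)=O(\log^2\rho)$ as $\rho\to\infty$. By (3), for $w>0$,

$$G_k=U_{s,t}\,B_{s,t}^k,\qquad U_{s,t}=G_0,\qquad B_{s,t}(e^{\delta_sz})=e^{\delta_tb_{s,t}(z)}. \tag{10}$$

By Bézout's identity, $B_{s,t}$ is a product of integer powers of the functions $G_k/G_0$. It therefore extends meromorphically to $\mathbb C$. It is strictly increasing on $(0,\infty)$, with $B_{s,t}(1)=1$. On that half-line, for $\tau<r<s<t$,

$$B_{r,t}=B_{s,t}\circ B_{r,s},\qquad U_{r,t}=U_{r,s}\cdot(U_{s,t}\circ B_{r,s}). \tag{11}$$

**Step 5: finite lattices.** Suppose that $n_s<\infty$ and $t>s$. Then $n:=n_t$ is finite by Step 4. Each $G_k$ is a polynomial of degree at most $n_s$, so $B_{s,t}=P/R$ with coprime polynomials satisfying $P(1)=R(1)=1$.

From $G_nR^n=G_0P^n$ we get $G_0=MR^n$ and $G_n=MP^n$ for a polynomial $M$. Therefore

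$$\deg M+n_t\max(\deg P,\deg R)\le n_s .$$

Since $B_{s,t}$ is not constant, $n_t\le n_s$.

If $n_t=n_s$, then $M=1$ and $P,R$ have degree at most one. Both $P^n$ and $R^n$ are probability generating functions, so any root of $P$ or $R$ is real and nonpositive. Thus $P$ and $R$ are Bernoulli generating functions, and $G_k=P^kR^{n-k}$ is of binomial type.

Choose $\tau'\in[\tau,T]$ so that $n_t=\infty$ on $(\tau,\tau')$ and $n_t<\infty$ on $(\tau',T)$. On the second interval $n_t$ is a nonincreasing positive integer. Its jumps can accumulate only at $\tau'$, and between them the factor is of binomial type.

**Step 6: infinite lattices.** All times in this step lie in $(\tau,\tau')$. Since $UB^k$ is entire for arbitrarily large $k$, the function $B$ has no poles. So (11) holds on $\mathbb C$.

Taking $k$-th roots in $|G_k(w)|\le G_k(|w|)$ and letting $k\to\infty$ gives $|B(w)|\le B(|w|)$. Hence $B$ has order zero and maps the closed unit disc into itself. Fix $r<t$. We show that $B_{r,t}$ and $U_{r,t}$ are polynomials.

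*The spacing $\delta_s$ is bounded below on $[r,t]$.* Suppose that $s_j\to s$ and $\delta_{s_j}\to0$, and fix $r'\in(\tau,r)$. Choose $x<x'$ in $\Sigma_s$, and points $x_j\to x$ and $x_j'\to x'$ in $\Sigma_{s_j}$.

Consider the generating functions of $N_{r'}$ given $A_{s_j}=x_j$ and given $A_{s_j}=x'_j$. By Step 1 and Vitali's theorem, they converge locally uniformly to those given $A_s=x$ and $A_s=x'$. The second equals the first times $B_{r',s_j}^{k_j}$, where $k_j=(x_j'-x_j)/\delta_{s_j}\to\infty$.

By Hurwitz's theorem, the number of their zeros in any fixed disc stays bounded. So $B_{r',s_j}$ eventually has no zero in that disc, and the two limits have the same zeros with the same multiplicities. Thus $B_{r',s}$ is zero-free of order zero, hence constant. This is a contradiction.

*If $|B_{r,t}(w)|>1$, then $B_{r,t}'(w)\ne0$ and $U_{r,t}(w)\ne0$.* Put $w_s=B_{r,s}(w)$ for $s\in[r,t]$. Since $B_{s,t}$ preserves the closed unit disc, $|w_s|>1$. We can write $w_s=e^{\delta_sz_s}$ with

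$$0<\operatorname{Re}z_s\le b_{r,s}(\operatorname{Re}z_r),\qquad|\operatorname{Im}z_s|\le\pi/\delta_s .$$

All the $z_s$ therefore lie in one closed disc $\Omega$.

If $s<s'$ in $[r,t]$ are close enough, there are $x<x'$ in $\Sigma_{s'}$ such that, for the pair $(s,s')$, neither $F_x$ nor $(F_{x'}/F_x)'$ vanishes on $\Omega$. To see this, take any sequence of pairs converging to a common time. As above, choose support points converging to distinct limits $x$ and $x'$. The corresponding functions converge locally uniformly to $e^{xz}$ and $e^{x'z}$, and compactness of $[r,t]$ gives the assertion.

By (10), it follows that $U_{s,s'}(w_s)\neq0$ and $B'_{s,s'}(w_s)\ne0$. Applying (11) and the chain rule along a fine partition proves the claim.

*Both functions are polynomials.* We use two classical facts.

* Wiman's theorem (Boas, 1954, Chapter 3): a non-constant entire function $B$ of order less than $\frac12$ satisfies $\limsup_{\rho\to\infty}\min_{|w|=\rho}|B(w)|=\infty$.
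* If $B$ is transcendental entire and its critical values and finite asymptotic values form a bounded set, then for large $L$ every component of $\{|B|>L\}$ is simply connected (Eremenko and Lyubich, 1992, Section 2).

The critical values of $B_{r,t}$ lie in the closed unit disc. By the first fact it has no finite asymptotic value. For each $L>1$, the same fact gives a circle around the point $1$ on which $|B_{r,t}|>L$. Since $B_{r,t}(1)=1$, the component containing this circle is not simply connected. So $B_{r,t}$ is a polynomial.

The zeros of $U_{r,t}$ lie in the set $\{|B_{r,t}|\le1\}$, which is now compact. They are therefore finite in number. Having order zero, $U_{r,t}$ is a polynomial too.

*The phases.* By (11), the function $s\mapsto\deg B_{r,s}+\deg U_{r,s}$ is finite, integer-valued and nondecreasing on $[r,\tau')$. It takes equal values at $s<s'$ exactly when $\deg B_{s,s'}=1$ and $U_{s,s'}=1$, a condition that does not involve $r$. In that case $G_k(w)=(1-p+pw)^k$ with $p\in(0,1]$.

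The jump times of these functions thus form a locally finite subset of $(\tau,\tau')$. Between them the factor is of binomial type with $n=\infty$.

Let $E$ consist of the jump times from Steps 5 and 6, together with $\{\tau,\tau'\}\cap(0,T)$. It can accumulate only at $\tau$ and $\tau'$. This proves necessity and the last assertion of the theorem.

**Step 7: the converse.** Suppose that $E$ is as in the theorem. For $s<t$ in one component, (3) holds and $\mathbb E^{\mathbb Q}[A_s\,|\,\mathcal A^t]$ is affine in $A_t$.

The second property passes from an open interval to its closure in $(0,T)$. At the left endpoint this follows from (1). At the right endpoint it follows from reverse martingale convergence, because the limit is affine in the endpoint value. By the tower property, it also passes to the union of two adjacent closed intervals. Since $E$ has finitely many accumulation points, these two operations extend it to all $0<s<t<T$.

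Lemma 6 now applies and makes $s\mapsto e^{zA_s}$ continuous in $L^1(\mathbb Q)$ on $(0,T)$. The same two operations, with the closure property of $t$-exponential variables, extend (3) to all $0<s<t<T$. ∎
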